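# Universal Strong Laws and the Law of the Iterated Logarithm for Nearest Neighbour Estimates of the Minimum Mean Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract** We study four nearest neighbour estimates of the minimum mean squared error $L^*$, including the three of Devroye, Ferrario, Györfi and Walk. For an arbitrary distribution of the feature vector, we show that their random error is $o(n^{1/p-1})$ almost surely if $\mathbf E|Y|^{2p}<\infty$, $1\le p<2$. Under a fourth moment we prove a law of the iterated logarithm with the exact constant. No density or smoothness is required, and ties are allowed.

## 1 Introduction

Let $(\mathbf X,Y)$ take values in $\mathbb R^d\times\mathbb R$, with $\mathbf EY^2<\infty$, and let $\mu$ be the law of $\mathbf X$. Put
$$m(\mathbf x)=\mathbf E\{Y\mid \mathbf X=\mathbf x\},\qquad v(\mathbf x)=\mathbf{Var}\{Y\mid \mathbf X=\mathbf x\}.$$
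The task is to estimate
$$L^*=\mathbf E\{(Y-m(\mathbf X))^2\}=\mathbf E\,v(\mathbf X)$$
from independent copies $(\mathbf X_i,Y_i)$, $i\le n$. Write $\mathbf X_{n,i,s}$ for the $s$th nearest neighbour of $\mathbf X_i$ in this sample, and $Y_{n,i,s}$ for its label.

Liitiäinen et al. [15] studied
$$L_n=\frac1n\sum_{i=1}^n(Y_i-Y_{n,i,1})(Y_i-Y_{n,i,2}).$$
Ferrario and Walk [12] proved that $L_n$ is strongly consistent for bounded $Y$, and that its Cesàro means are so whenever $\mathbf EY^2<\infty$. Devroye, Ferrario, Györfi and Walk [7] proposed
$$\tilde L_n=\frac1n\sum_{i=1}^nY_i(Y_i-Y_{n,i,1}),\qquad \bar L_n=\frac1n\sum_{k=1}^n\tilde L_k,\qquad L_n'=\frac1n\sum_{k=1}^nY_k(Y_k-Y_{k,k,1}).$$
In the absence of ties, they proved strong consistency of $\tilde L_n$ for bounded $Y$, and of $\bar L_n$ and the recursive estimate $L'_n$ for $\mathbf EY^2<\infty$.

Strong laws for related statistics were given by Azadkia and Chatterjee [1] for bounded summands, and by Deb et al. [6] under higher moments. Devroye et al. [9] obtained, for a split-sample version of $\tilde L_n$, exponential concentration with bounded labels and asymptotic normality when $\mu$ has a density. For other normal limits see Chatterjee [5] and Lin and Han [16]. Laws of the iterated logarithm for geometric functionals are due to Baryshnikov et al. [2] and Krebs [14]. They use spatial stabilization for point processes with a regular intensity. We know of none that covers an arbitrary $\mu$, or the estimates above.

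By Devroye et al. [10], no estimate approaches $L^*$ at a distribution-free rate. In this paper we show that for these four estimates the obstruction lies wholly in the deterministic bias. Theorem 1 extends the consistency theorems of [7] to a scale of distribution-free almost sure rates. Theorem 2 gives the exact almost sure size of the random error for every distribution with $\mathbf EY^4<\infty$. Theorem 3 gives conditions under which the bias is negligible. The main tools are a Bernstein inequality for nearest neighbour sums and a reverse martingale decomposition common to all four estimates.

## 2 Strong Universal Consistency

As in [8], we break ties with an extra coordinate. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of the data, and put $Z_i=(\mathbf X_i,U_i,Y_i)$. The neighbours $Z_j$ of $Z_i$ are ranked by the lexicographic order of $(\|\mathbf X_j-\mathbf X_i\|,|U_j-U_i|)$. A summand that needs more neighbours than the sample contains is set to $0$. Throughout, $\hat L_n$ denotes any one of $L_n,\tilde L_n,\bar L_n,L'_n$.

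**Theorem 1.** *If $1\le p<2$ and $\mathbf E|Y|^{2p}<\infty$, then $\mathbf E\hat L_n\to L^*$ and*
$$n^{1-1/p}(\hat L_n-\mathbf E\hat L_n)\to0\quad a.s.\tag{1}$$
*In particular, all four estimates converge to $L^*$ a.s. whenever $\mathbf EY^2<\infty$.*

*Conversely, let $1<p<2$, and let $Y$ be square integrable and independent of $\mathbf X$. If (1) holds for one of $L_n,\tilde L_n,L'_n$, then $\mathbf E|Y|^{2p}<\infty$.*

*Proof.* Consider a measurable kernel $\phi$ with an envelope $w\ge0$, meaning that
$$|\phi(z_0,\dots,z_r)|\le\max_{0\le s\le r}w(z_s).$$
Put $w_i=w(Z_i)$ and $\phi_{k,i}=\phi(Z_i,Z_{k,i,1},\dots,Z_{k,i,r})$. Let $R_n$ be one of
$$S_n=\sum_{i=1}^n\phi_{n,i},\qquad \bar S_n=\sum_{k=1}^n\frac{S_k}k,\qquad S_n'=\sum_{k=1}^n\phi_{k,k},$$
and let $T_n=R_n-\mathbf ER_n$. Each $n\hat L_n$ has this form, with $r\le2$ and $w=4y^2$. We show that $\mathbf Ew^p<\infty$ implies $T_n=o(n^{1/p})$ a.s. Unless stated otherwise, the constants $c,C,C_0,C_1$ depend only on $d$ and $r$.

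We use Stone's cones [17]. Split $\mathbb R^d\setminus\{\mathbf x\}$ into finitely many cones with vertex $\mathbf x$, nonempty interior and angular diameter below $\pi/3$. For $z=(\mathbf x,u,y)$, add two degenerate cones, consisting of the points with feature $\mathbf x$ and extra coordinate above, respectively below, $u$. Let $\gamma=\gamma(d)$ be the total number of cones.

If $a,b$ lie in one cone and $a$ is nearer to $z$ than $b$ is, then $b$ ranks $a$ before $z$. Hence a point having $z$ among its first $s$ neighbours is one of the $s$ points nearest to $z$ in its cone, and there are at most $s\gamma$ such points. In particular, the undirected graph $\Gamma_k$ joining each of $Z_1,\dots,Z_k$ to its first $r+2$ neighbours has degrees at most $C$. Also, inserting or deleting a point alters at most $C$ summands of $S_k$.

By exchangeability, $\mathbf E|g(\mathbf X_{n,1,s})|^q\le s\gamma\,\mathbf E|g(\mathbf X)|^q$. Since $\mathbf X_{n,1,s}\to\mathbf X_1$ a.s., approximation by bounded continuous functions gives the familiar consequence
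$$\mathbf E|g(\mathbf X_{n,1,s})-g(\mathbf X_1)|^q\to0,\qquad g\in L_q(\mu),\ 1\le q<\infty.\tag{2}$$
Now
$$\begin{aligned}\mathbf E\tilde L_n-L^*&=\mathbf E\{m(\mathbf X_1)(m(\mathbf X_1)-m(\mathbf X_{n,1,1}))\},\\ \mathbf EL_n-L^*&=\mathbf E\{(m(\mathbf X_1)-m(\mathbf X_{n,1,1}))(m(\mathbf X_1)-m(\mathbf X_{n,1,2}))\},\end{aligned}\tag{3}$$
and $\mathbf E\bar L_n=\mathbf EL'_n=n^{-1}\sum_{k\le n}\mathbf E\tilde L_k$. So (2) yields $\mathbf E\hat L_n\to L^*$.

*Truncating at $B$* will mean multiplying $\phi$ by the indicator that all its arguments satisfy $w\le B$. The truncated kernel has envelope $w\mathbf I_{\{w\le B\}}$, and the remainder has envelope $w\mathbf I_{\{w>B\}}$. If $\mathbf Ew^p<\infty$ for some $p\ge1$ and $B=B_N\to\infty$, then the truncated sums $S_{k,B}$ satisfy
$$\max_{k\le N}|S_k-S_{k,B}|\le C\sum_{i\le N}w_i\mathbf I_{\{w_i>B\}}=o(NB^{1-p})\tag{4}$$
a.s. and in mean, by the law of large numbers for $w_i^p$.

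**Lemma 1.** *If $w\le B$ and $|\lambda|B\le c$, then*
$$\mathbf Ee^{\lambda(S_n-\mathbf ES_n)}\le\exp(C\lambda^2n\,\mathbf Ew^2).$$
*For any square integrable envelope, $\mathbf{Var}\,S_n\le Cn\,\mathbf Ew^2$.*

*Proof.* Draw $2n$ independent points, arranged in $n$ pairs, and select one point from each pair by a fair coin. The sums $S$ and $S^\circ$ formed from the selected and the unselected points are independent copies of $S_n$. Let $\mathbf E_0$ denote expectation over the coins, given the points. We claim that
$$\mathbf E_0e^{\lambda(S-\mathbf E_0S)}\le\exp\Big(C\lambda^2\sum_{j=1}^{2n}w_j^2\Big),\qquad|\lambda|B\le c.\tag{5}$$

Number the points so that $w_1\ge\dots\ge w_{2n}$. To *inspect* a point is to reveal the coin of its pair, if it is still hidden. We proceed in stages $j=1,\dots,2n$. In stage $j$, inspect point $j$. If it is selected, do the following.

1. In each cone at $j$, inspect the points in order of distance until $r$ selected ones are found or the cone is exhausted.
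2. For $j$ and each point just found, inspect the other points in order of distance from it until its first $r$ selected neighbours are found.

After stage $j$, the revealed coins determine all summands of $S$ that have $j$ as an argument.

Let $Q_j$ be the number of coins first revealed in stage $j$. A stage meets at most $C$ selected points, and each new coin selects the inspected point with conditional probability $1/2$. Given the earlier stages, $Q_j$ is therefore dominated by the waiting time for $C+1$ heads. Its conditional moment generating function is at most $e^{Ct}$ for $0\le t\le1/2$. For $V=\sum_jw_j^2Q_j$ this gives
$$\mathbf E_0e^{tV}\le\exp\Big(Ct\sum_jw_j^2\Big),\qquad0\le tB^2\le1/2.$$

Flip a coin revealed in stage $j$, keeping all other coins fixed. At most $C$ summands disappear or appear. None of them involves a point of index below $j$, since those summands were already determined. Thus $S$ changes by at most $C_1w_j$.

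Consequently the Doob martingale of $S$ along the revealed coins has increments bounded by $C_1w_j$ during stage $j$. These bounds are predictable, so
$$\mathbf E_0\exp\{2\lambda(S-\mathbf E_0S)-2C_1^2\lambda^2V\}\le1.$$
By Cauchy–Schwarz, the left side of (5) is at most $(\mathbf E_0e^{2C_1^2\lambda^2V})^{1/2}$, and (5) follows.

Since $\mathbf E_0S=\mathbf E_0S^\circ$, Jensen's inequality, Cauchy–Schwarz and (5) give, after decreasing $c$,
$$\mathbf Ee^{\lambda(S-\mathbf ES)}\le\mathbf Ee^{\lambda(S-S^\circ)}\le(\mathbf Ee^{C\lambda^2w^2})^{2n}\le e^{4C\lambda^2n\mathbf Ew^2}.$$
Letting $\lambda\to0$ gives the variance bound, which extends to unbounded $w$ by truncation. □

Next we use reverse martingales, a device familiar from $U$-statistics (Berk [4]). Let $\mathcal G_k$ be generated by the symmetric functions of $Z_1,\dots,Z_k$ and by $Z_{k+1},Z_{k+2},\dots$. These $\sigma$-algebras decrease, and $\Delta_k=R_k-R_{k-1}$ is $\mathcal G_{k-1}$-measurable. Averaging over which of the first $k$ points comes last gives
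$$\mathbf E\{\Delta_k\mid\mathcal G_k\}=S_k^*/k,\qquad k\ge r+2.$$
Here $S_k^*=S_k$ if $R$ is $\bar S$ or $S'$. If $R=S$, then $S_k^*$ is the sum of the same type with kernel
$$(r+1)\phi(z_0,\dots,z_r)-\sum_{s=1}^r\phi(z_0,\dots,z_{s-1},z_{s+1},\dots,z_{r+1}),$$
whose envelope is $(2r+1)w$. So Lemma 1 and (4) apply to $S^*_k$. With $\xi_k=\Delta_k-\mathbf E\{\Delta_k\mid\mathcal G_k\}$,
$$T_n=T_{r+1}+M_n+A_n,\qquad M_n=\sum_{k=r+2}^n\xi_k,\quad A_n=\sum_{k=r+2}^n\frac{S_k^*-\mathbf ES_k^*}k.\tag{6}$$

If $R=\bar S$, then $M_n=0$. In the other two cases $|\Delta_k|\le C_0\max w_j$, where $j$ ranges over the vertices within distance two of $k$ in $\Gamma_k$. The same averaging then shows that, for nondecreasing $g\ge0$,
$$\mathbf E\{g(|\Delta_k|)\mid\mathcal G_k\}\le\frac Ck\sum_{i\le k}g(C_0w_i).\tag{7}$$

To bound $M_n$, put $\Delta_k'=\Delta_k\mathbf I_{\{|\Delta_k|\le k^{1/p}\}}$. By (7) and $\mathbf Ew^p<\infty$,
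$$\sum_k\mathbf P\{\Delta_k\ne\Delta_k'\}<\infty,\qquad \sum_kk^{-2/p}\,\mathbf E(\Delta_k')^2\le C\sum_kk^{-2/p}\,\mathbf E\min(C_0w,k^{1/p})^2<\infty.$$
Doob's inequality, applied to finite segments read backwards, shows that $\sum_kk^{-1/p}(\Delta_k'-\mathbf E\{\Delta_k'\mid\mathcal G_k\})$ converges a.s. Moreover, by (7),
$$\mathbf E\{|\Delta_k-\Delta_k'|\mid\mathcal G_k\}\le Ck^{1/p-1}\cdot\frac1k\sum_{i\le k}w_i^p\,\mathbf I_{\{C_0w_i>k^{1/p}\}}=o(k^{1/p-1})\quad a.s.$$
Kronecker's lemma now gives $M_n=o(n^{1/p})$ a.s.

To bound $A_n$, let $N$ run through the powers of two, and take $B=N^{1/p}$. By Lemma 1,
$$\sum_NN^{-2/p}\,\mathbf E\Big(\sum_{N/2<k\le N}\frac{|S^*_{k,B}-\mathbf ES^*_{k,B}|}k\Big)^2\le C\sum_NN^{1-2/p}\,\mathbf E\{w^2\mathbf I_{\{w\le N^{1/p}\}}\}<\infty.$$
Together with (4), this shows that the absolute values of the terms of $A_n$ with $N/2<k\le N$ add up to $o(N^{1/p})$ a.s. Summing over the blocks gives $A_n=o(n^{1/p})$, and (1) is proved.

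For the converse, note that $\Delta_k-Y_k^2$ is, for $k\ge4$, a signed sum of at most $C$ products $Y_iY_j$. Their indices are distinct and independent of the labels. So $\Delta_k-Y_k^2$ is bounded in $L_2$, and it is $o(k^{1/p})$ a.s. by Chebyshev's inequality and the Borel–Cantelli lemma. As $\mathbf E\Delta_k$ is bounded, (1) forces $Y_k^2=o(k^{1/p})$ a.s. The second Borel–Cantelli lemma gives $\mathbf E|Y|^{2p}<\infty$. □

## 3 Law of the Iterated Logarithm

Add the origin to a homogeneous Poisson process in $\mathbb R^d$. Let $\kappa_d$ be the variance of the number of points whose nearest neighbour is the origin. Let $q_d$ be the probability that the origin is the nearest neighbour of its own nearest neighbour. For these classical constants see Henze [13].

**Theorem 2.** *Assume only that $\mathbf EY^4<\infty$, and put $\sigma_n^2=n\mathbf{Var}\,\hat L_n$. Then*
$$(L^*)^2\le\mathbf E\,v(\mathbf X)^2\le\liminf_n\sigma_n^2\le\sup_n\sigma_n^2\le C\,\mathbf EY^4,\tag{8}$$
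*and for every deterministic sequence of signs $e_n$,*
$$\limsup_{n\to\infty}\Big(e_n\sqrt{\frac n{2\ln\ln n}}\,(\hat L_n-\mathbf E\hat L_n)-\sigma_n\Big)=0\quad a.s.\tag{9}$$
*In particular, if $L^*>0$, then*
$$\limsup_{n\to\infty}\frac{\pm(\hat L_n-\mathbf E\hat L_n)}{\sqrt{2\,\mathbf{Var}(\hat L_n)\ln\ln n}}=1\quad a.s.$$
*If $\mu$ has a density, then $n\mathbf{Var}\,\tilde L_n$ converges to*
$$\sigma^2=\mathbf{Var}\{(Y-m(\mathbf X))^2\}+\kappa_d\,\mathbf E\{m(\mathbf X)^2v(\mathbf X)\}+(1+q_d)\,\mathbf E\,v(\mathbf X)^2.\tag{10}$$

The fourth moment cannot be omitted: if $Y$ is independent of $\mathbf X$ and $\mathbf EY^4=\infty$, then $\mathbf{Var}\,\hat L_n=\infty$ for $n\ge3$. Taking for $e_n$ the sign of the bias, we also get a lower bound on the total error:
$$\limsup_{n\to\infty}\sqrt{\frac n{2\ln\ln n}}\,|\hat L_n-L^*|\ge L^*\quad a.s.$$

*Proof.* Put $a_n=\sqrt{2n\ln\ln n}$ and $\|w\|_2^2=\mathbf Ew^2$. For any kernel with $\|w\|_2<\infty$, and with $\sigma_n^2=\mathbf ET_n^2/n$, we prove
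$$\limsup_n\,(e_nT_n/a_n-\sigma_n)=0\quad a.s.\tag{11}$$
This contains (9). The $\xi_k$ are orthogonal, so (6), (7) and Lemma 1 give
$$\|T_N-T_n\|_2\le C\sqrt{N-n}\,\|w\|_2,\qquad0\le n\le N.\tag{12}$$
In particular $\sigma_n\le C\|w\|_2$, which is the upper bound in (8). The next lemma is the almost sure counterpart of (12).

**Lemma 2.** *Let $1<\theta\le2$ and $N_j=\lceil\theta^j\rceil$. Almost surely,*
$$\limsup_j\ \max_{N_{j-1}\le n\le N_j}\frac{|T_{N_j}-T_n|}{a_{N_j}}\le C\sqrt{\theta-1}\,\|w\|_2,\qquad \limsup_n\frac{|T_n|}{a_n}\le C\|w\|_2.$$

*Proof.* We may take $\|w\|_2=1$. Write $N=N_j$ and $J=\{N_{j-1}+1,\dots,N\}$. For large $j$ we have $|J|\le(\theta-1)N$ and $\min J\ge N/2$.

Consider $M_n$ in the two cases where it is not zero. Its treatment in Section 2 used only measurability and (7). It therefore applies, with $p=1$, to $\Delta_k^2$ and $w^2$, and gives
$$\sum_{k\le n}\big(\Delta_k^2-\mathbf E\{\Delta_k^2\mid\mathcal G_k\}\big)=o(n)\quad a.s.$$
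By (7), it follows that a.s. for large $j$,
$$V:=\sum_{k\in J}\big(\xi_k^2+\mathbf E\{\xi_k^2\mid\mathcal G_k\}\big)\le5\sum_{k\in J}\mathbf E\{\Delta_k^2\mid\mathcal G_k\}+o(N)\le u:=C(\theta-1)N.$$
We use the supermartingale of Bercu and Touati [3]. Since $e^{x-x^2/2}\le1+x+x^2/2$, the products of the factors
$$\exp\Big\{\lambda\xi_k-\tfrac{\lambda^2}2\big(\xi_k^2+\mathbf E\{\xi_k^2\mid\mathcal G_k\}\big)\Big\},\qquad k=N,N-1,\dots,$$
form a supermartingale. Its maximal inequality, with $\lambda=\pm t/u$, gives
$$\mathbf P\Big\{\max_{N_{j-1}\le n\le N}|M_N-M_n|\ge t,\ V\le u\Big\}\le2e^{-t^2/(2u)}.$$
For $t=2\sqrt{u\ln\ln N}$ this is summable in $j$, which gives the required bound for $M$.

For $A_n$, take $\lambda=\sqrt{(\ln\ln N)/N}$ and truncate at $B=c/\lambda$. By (4) with $p=2$, the truncation error is $o(a_N)$. Let $H$ be the average of $|S^*_{k,B}-\mathbf ES^*_{k,B}|$ over $k\in J$. Convexity and Lemma 1 give $\mathbf Ee^{\lambda H}\le2(\ln N)^C$. By Markov's inequality and the Borel–Cantelli lemma, $H\le Ca_N$ eventually. Hence the variation of $A$ over $J$ is eventually at most
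$$\frac{2|J|}N\,(H+o(a_N))\le C(\theta-1)a_N.$$
This proves the first assertion. For the second, take $\theta=2$ and sum over the blocks. □

If we truncate $\phi$ at a fixed level $B$, then by (12) and Lemma 2 the left side of (11) changes by at most $C\|w\mathbf I_{\{w>B\}}\|_2$. This tends to $0$ as $B\to\infty$. After rescaling, it is thus enough to prove (11) for $|\phi|\le1$ and $w=1$.

Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$. For fixed $n\ge2$ put
$$D_i=\mathbf E\{T_n\mid\mathcal F_i\}-\mathbf E\{T_n\mid\mathcal F_{i-1}\},\qquad W_i=\mathbf E\{D_i^2\mid\mathcal F_{i-1}\}.$$

**Lemma 3.** *If $|\phi|\le1$ and $1\le l\le n/2$, then*
$$|D_i|\le C\ln n,\qquad\mathbf{Var}\,\mathbf E\{T_n\mid\mathcal F_l\}\le Cl\ln^2(n/l),\qquad\sum_{i=1}^n\mathbf E|W_i-\mathbf EW_i|\le C\sqrt n\ln^2n.$$

*Proof.* We use the Efron–Stein inequality [11] in the form $\mathbf{Var}\,F\le\sum_j\mathbf E(F-F_j)^2$, where $F_j$ is obtained by deleting or resampling the $j$th of the independent arguments of $F$.

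Replacing one point changes $S_k$ by at most $C$. For $k>l$, the variable $\mathbf E\{\phi_{k,k}\mid\mathcal F_l\}$ is the conditional mean of the average of $\phi_{k,l+1},\dots,\phi_{k,k}$. It therefore changes by at most $C/(k-l)$ when one of $Z_1,\dots,Z_l$ is replaced. Summing over $k$, with $i$ in place of $l$, gives the first bound. It also shows that $\mathbf E\{R_n-R_{2l}\mid\mathcal F_l\}$ changes by at most $C\ln(n/l)$ under such a replacement. The Efron–Stein inequality and $\mathbf{Var}\,R_{2l}\le Cl$ give the second bound.

For the third, let $\nabla_jF$ be $F$ minus its value after $Z_j$ is replaced by an independent copy $Z_j'$. As $D_i=\mathbf E\{\nabla_iR_n\mid\mathcal F_i\}$, we have, for $j<i$,
$$|\nabla_jW_i|\le C(\ln n)\,\beta_{ij},\qquad\beta_{ij}:=\mathbf E\{|\nabla_i\nabla_jR_n|\mid\mathcal F_{i-1},Z_j'\}.\tag{13}$$

The double difference involves four samples. We claim that $\nabla_i\nabla_j\phi_{k,t}=0$ unless, in one of these samples, both $i$ and $j$ belong to the set formed by $t$ and its first $r+1$ neighbours. Indeed, $\nabla_i\nabla_j\phi_{k,t}$ is the signed sum over the four samples of
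$$\phi_{k,t}-\phi_{k,t}^{-i}-\phi_{k,t}^{-j}+\phi_{k,t}^{-i,-j},$$
where superscripts denote deletion and a deleted point has summand $0$. This expression vanishes if $i$ or $j$ lies outside that set.

Let $k\ge i$. By the claim, $\nabla_i\nabla_jS_k$, which is bounded by $C$, vanishes unless $i$ is within distance two of $j$ in one of the four graphs $\Gamma_k$. In each sample the points $i,\dots,k$ are conditionally exchangeable. So this event has conditional probability at most $C/(k-i+1)$. Hence
$$\beta_{ij}\le\frac C{n-i+1}\quad\text{if }R=S,\qquad\beta_{ij}\le\frac{C\ln n}i\quad\text{if }R=\bar S.$$

Now let $R=S'$. Given $Z_1,\dots,Z_{i-1}$, let $\pi_j$ be the probability that a new point has $Z_j$ among its first $r+1$ neighbours in this set. Let $\pi_j'$ be the same quantity after resampling $Z_j$.

For $k>i$, the event in the claim with $t=k$ requires that $Z_k$ rank $j$ among the first $r+1$ of $1,\dots,i-1$, and rank $i$ among the first $r+1$ of $i,\dots,k-1$. Given $Z_k$, the second requirement has probability at most $(r+1)/(k-i)$. For $k=i$ only the first requirement remains. Summing over $k$ gives
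$$\beta_{ij}\le C(\pi_j+\pi_j')\ln n.$$
If $Z_i$ and $Z_{i+1}$ share one of their first $r+1$ neighbours among $Z_1,\dots,Z_{i-1}$, they are within distance two in $\Gamma_{i+1}$. By exchangeability this has probability at most $C/i$. Thus $\mathbf E\sum_j(\pi_j')^2=\mathbf E\sum_j\pi_j^2\le C/i$.

In all three cases, (13) and the Efron–Stein inequality give
$$\sqrt{\mathbf{Var}\,W_i}\le C\ln n\,\Big(\frac{\sqrt n}{n-i+1}+\frac{\ln n}{\sqrt i}\Big).$$
Sum over $i$. □

*Proof of (11).* Let $0\le l<l'\le n$ and $H=\pm\sum_{l<i\le l'}D_i$, and let $G$ be a centred normal variable with the variance of $H$. We compare them by Lindeberg's method.

Take a smooth $\psi$ that rises from $0$ to $1$ on an interval of length $\sqrt n$, with $|\psi''|\le C/n$ and $|\psi'''|\le Cn^{-3/2}$. In $\mathbf E\{\psi(H)\mid\mathcal F_l\}$, replace $D_{l'},D_{l'-1},\dots$ in turn by independent centred normal variables with variances $\mathbf EW_i$. In the Taylor expansions the linear terms vanish, and the total error is at most
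$$\eta=\frac Cn\sum_{l<i\le l'}\mathbf E\{|W_i-\mathbf EW_i|\mid\mathcal F_l\}+\frac{C\ln^3n}{\sqrt n}.$$
Therefore, for every $t$,
$$\mathbf P\{G>t+\sqrt n\}-\eta\le\mathbf P\{H>t\mid\mathcal F_l\}\le\mathbf P\{G>t-\sqrt n\}+\eta.\tag{14}$$
By Lemma 3, $\mathbf E\eta\le Cn^{-1/2}\ln^3n$. So these errors are a.s. summable along any geometric sequence of sample sizes.

For the upper bound, fix $\delta>0$ and take $l=0$, $l'=n$. Since $\sigma_n\le C$, (14) gives
$$\mathbf P\{|T_n|>(\sigma_n+\delta)a_n\}=O((\ln n)^{-1-\delta'})$$
for some $\delta'>0$. This is summable along $N_j=\lceil\theta^j\rceil$. For $N_{j-1}\le n\le N_j$ and large $j$, (12) gives $|\sigma_n-\sigma_{N_j}|\le C\sqrt{\theta-1}$, while $a_{N_j}/a_n\le\sqrt\theta+o(1)$. Lemma 2 now yields
$$\limsup_n\,(|T_n|/a_n-\sigma_n)\le C\delta+C\sqrt{\theta-1}\quad a.s.$$
Let $\delta\downarrow0$ and $\theta\downarrow1$.

For the lower bound, fix an integer $K\ge2$ and take $n=K^j$, $l=K^{j-1}$. By Lemma 3, $\sum_{i\le l}D_i$ has variance at most $\rho^2n$, where $\rho=CK^{-1/2}\ln K$. Applying (14) to this initial block, with the Borel–Cantelli lemma, gives $|\sum_{i\le l}D_i|\le2\rho a_n$ for all large $j$, a.s.

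The remaining sum has variance $\tau_n^2n$, where $\sigma_n-\rho\le\tau_n\le C$. Consider the events
$$E_j=\Big\{e_n\sum_{l<i\le n}D_i>(\tau_n-\rho)a_n\Big\}\in\mathcal F_{K^j}.$$
For large $j$, the normal probability on the left of (14) is at least $\mathbf P\{G>(\tau_n-\rho/2)a_n\}$, which is at least $1/\ln n$. Indeed, the threshold is either negative or at most $(1-\rho/(2C))\sqrt{2\ln\ln n}$ standard deviations. Hence
$$\sum_j\mathbf P\{E_j\mid\mathcal F_{K^{j-1}}\}=\infty\quad a.s.$$
By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_j$ occur a.s. The left side of (11) is therefore at least $-4\rho$. Letting $K\to\infty$ proves (11).

*Proof of the lower bound in (8).* Put $\varepsilon_i=Y_i-m(\mathbf X_i)$ and $v_i=v(\mathbf X_i)$, and condition on all the $(\mathbf X_i,U_i)$. Then $n\hat L_n$ is a sum of functions of single residuals, minus a form $\sum_{i<j}c_{ij}\varepsilon_i\varepsilon_j$ that is orthogonal to them. Hence
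$$n\sigma_n^2\ge\mathbf E\sum_{i<j}c_{ij}^2v_iv_j.$$
For $L_n$, $\tilde L_n$ and $L'_n$ the $c_{ij}$ are integers, so $c_{ij}^2\ge c_{ij}$. By (2) with $g=v$ and $q=2$, we have $n^{-1}\mathbf E\sum_{i<j}c_{ij}v_iv_j\to\mathbf Ev(\mathbf X)^2$.

For $\bar L_n$ we have $c_{ij}=b_{ij}+b_{ji}$, where $b_{ij}$ is the sum of $1/k$ over the times $k\le n$ at which $j$ is the nearest neighbour of $i$. This relation holds at both of the times $k<l$ exactly when $i,j\le k$ and it holds at time $l$. Put $u_l=\mathbf E\{v(\mathbf X_1)v(\mathbf X_{l,1,1})\}$. Exchangeability gives
$$n\sigma_n^2\ge\mathbf E\sum_{i\ne j}b_{ij}^2v_iv_j\ge2\sum_{k<l\le n}\frac1{kl}\,\frac{k(k-1)}{l-1}\,u_l=\sum_{l=2}^n\frac{l-2}l\,u_l.$$
Since $u_l\to\mathbf Ev(\mathbf X)^2$, (8) follows.

*Proof of (10).* Write $m_i=m(\mathbf X_i)$, and let $i'$ be the index of the nearest neighbour of $i$. Let $h_i$ be the number of $j$ with $j'=i$, and let $I_i$ indicate that $(i')'=i$. Then
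$$n\tilde L_n=\sum_i\big(\varepsilon_i^2+(1-h_i)m_i\varepsilon_i-\varepsilon_i\varepsilon_{i'}\big)+\sum_i(m_i-m_{i'})(Y_i-\varepsilon_{i'}).$$
Deleting a point alters at most $C$ terms of the last sum, and the new terms use second neighbours. By the Efron–Stein inequality, Cauchy–Schwarz and (2), the variance of that sum is at most
$$Cn\,\|Y\|_4^2\sum_{s=1,2}\|m(\mathbf X_1)-m(\mathbf X_{n,1,s})\|_4^2=o(n).$$
The variance of the first sum, divided by $n$, equals
$$\mathbf{Var}\,\varepsilon_1^2+2\mathbf E\{(1-h_1)m_1\varepsilon_1^3\}+\mathbf E\{(1-h_1)^2m_1^2v_1\}+\mathbf E\{(1+I_1)v_1v_{1'}\}.$$

Let $\mathbf x$ be a Lebesgue point of the density $f$ with $f(\mathbf x)>0$. The points $(nf(\mathbf x))^{1/d}(\mathbf X_j-\mathbf x)$, $2\le j\le n$, converge in total variation on bounded sets to a unit-rate Poisson process. Once every nondegenerate cone contains a point within distance $t$, the pair $(h_1,I_1)$ is determined by the points within distance $2t$.

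So, given $\mathbf X_1=\mathbf x$, this bounded pair converges in law to its Poisson counterpart. The limit of $h_1$ has mean $1$, because $\mathbf Eh_1=1$. Dominated convergence and (2) give (10). □

## 4 Rate of Convergence

It remains to bound the bias. Theorem 14.3 of [7] gives $\mathbf E|\tilde L_n-L^*|=O(n^{-1/2}+n^{-2/d})$ for $d\ge2$. It assumes bounded $\mathbf X$ and $Y$, a Lipschitz regression function, a Lipschitz density, and a lower bound of order $t^d$ on the mass of balls of radius $t$ centred in the support. We dispense with the last condition and with the boundedness of $Y$.

**Theorem 3.** *Let $\mathbf EY^4<\infty$, let $\mathbf X$ be bounded and let $m$ be Lipschitz continuous. For $\tilde L_n$, $\bar L_n$ and $L'_n$, assume also that $\mu$ has a density that is Lipschitz on $\mathbb R^d$. Then*
$$\mathbf E|\hat L_n-L^*|=O(n^{-1/2}+n^{-2/(d+1)}).$$
*If $d\le3$, then (9) holds with $L^*$ in place of $\mathbf E\hat L_n$. In particular, for $d\le3$ and with $\sigma$ as in (10),*
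$$\limsup_{n\to\infty}\ \pm\sqrt{\frac n{2\ln\ln n}}\,(\tilde L_n-L^*)=\sigma\quad a.s.$$

For $d\ge4$ this bound is weaker than the bound $O(n^{-2/d})$, obtained in [7] under the mass condition and in [15] for $L_n$.

*Proof.* By Theorem 2, it suffices to show that the bias is $O(n^{-1/2}+n^{-2/(d+1)})$. Constants may now depend on the distribution.

For $s=1,2$, consider the open balls with centres $\mathbf X_i$ and radii $\|\mathbf X_i-\mathbf X_{n,i,s}\|/2$. No point lies in $s+1$ of them, since otherwise the centre of the largest would have $s$ points strictly closer than its $s$th neighbour. Comparing volumes gives the standard bounds
$$\mathbf E\|\mathbf X_1-\mathbf X_{n,1,s}\|^d\le C/n,\qquad\mathbf E\|\mathbf X_1-\mathbf X_{n,1,s}\|^2\le Cn^{-2/\max(d,2)}.\tag{15}$$
By (3), this settles the case of $L_n$.

For $\tilde L_n$ we start from the symmetrization used in [7]. By (3),
$$\mathbf E\tilde L_n-L^*=\tfrac12\mathbf E(m_1-m_{1'})^2+\tfrac12\mathbf E\{m_1^2-m_{1'}^2\},$$
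and (15) controls the first term. With respect to $\mu\times\mu$, the pair $(\mathbf X_1,\mathbf X_{n,1,1})$ has density
$$f_n(\mathbf x,\mathbf y)=(n-1)\big(1-\mu(\mathcal B_{\mathbf x,t})\big)^{n-2},\qquad t=\|\mathbf x-\mathbf y\|,$$
where $\mathcal B_{\mathbf x,t}$ is the ball with centre $\mathbf x$ and radius $t$. The function $m(\mathbf x)^2-m(\mathbf y)^2$ is antisymmetric, and its modulus is at most $Ct$ on the support. Subtracting the symmetric function $\min(f_n(\mathbf x,\mathbf y),f_n(\mathbf y,\mathbf x))$ from $f_n$ therefore gives
$$|\mathbf E\{m_1^2-m_{1'}^2\}|\le C\iint t\,\big(f_n(\mathbf x,\mathbf y)-f_n(\mathbf y,\mathbf x)\big)_+\,\mu(d\mathbf x)\mu(d\mathbf y).$$

Since the density is Lipschitz, $|\mu(\mathcal B_{\mathbf x,t})-\mu(\mathcal B_{\mathbf y,t})|\le Ct^{d+1}$. By the mean value theorem, for $n\ge3$,
$$\big(f_n(\mathbf x,\mathbf y)-f_n(\mathbf y,\mathbf x)\big)_+\le Cf_{n-1}(\mathbf x,\mathbf y)\min(1,nt^{d+1}).$$
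Finally,
$$t\min(1,nt^{d+1})\le t\,(nt^{d+1})^{(d-1)/(d+1)}=n^{(d-1)/(d+1)}t^d,$$
so (15) bounds the double integral by $Cn^{-2/(d+1)}$. Thus $\mathbf E\tilde L_n-L^*=O(n^{-2/(d+1)})$. The biases of $\bar L_n$ and $L'_n$ are the Cesàro means of this sequence, and they satisfy the required bound as well. □
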